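# ON ROBUST HALFSPACES AND THE PRICE OF SMALL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sufficiently noise-stable boolean function can be approximated by a neural net whose size and integer weights are both independent of the number $n$ of inputs. Halfspaces are the basic examples of robust concepts, but they narrowly miss the stability that this result requires. We ask whether they too have such nets.

We show that they do not, and we find the trade-off up to absolute constants. For large $n$, approximating every halfspace on the boolean hypercube to error $\delta$, with integer weights at most $W$, takes $\Theta\big(\log n/(\delta\log 2W)\big)$ threshold gates. For fixed $\delta$, one hidden layer attains this bound and no depth improves it. If only the weights on the input variables are bounded, the factor $1/\delta$ becomes $\log(1/\delta)$. If the activation function is also arbitrary, the answer is $\Theta\big(\log n/\log(2W\log n)\big)$.

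## 1 INTRODUCTION

Two basic costs of a neural net are its number of nodes and the size of its weights. Deshpande & Karmalkar (2017) showed that robustness can control both at once. Suppose a boolean function has noise sensitivity at most $c\delta\sqrt\epsilon$ at noise rate $\epsilon$, for a small constant $c$. Then it is $\delta$-close to a depth-2 linear threshold circuit whose size and integer weights do not depend on $n$. The reason is the theorem of Bourgain (2002) that such a function is close to a junta.

Small nets are not confined to juntas. Majority depends on all its inputs, yet it is a single gate with unit weights. By Peres (2004), every halfspace has noise sensitivity at most $2\sqrt\epsilon$, so it is about as robust as majority. Is every halfspace close to a net whose size and weights are independent of $n$?

Either cost alone can be made constant. Servedio (2007) showed that one gate with weights $O_\delta(\sqrt n)$ suffices, and binary arithmetic gives unit weights with polynomially many gates. The range in between also arises in practice, where a real weight vector is replaced by a few binary ones; see Lin et al. (2017).

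We show that, for fixed small error, the number of gates times the number of bits per weight must be of order $\log n$, and that this is enough. Thus precision can be moved from the weights into the nodes, but it cannot be saved.

## 2 OUR RESULTS

A threshold circuit is *$W$-bounded* if every wire has an integer weight of absolute value at most $W$. It has *$W$-bounded inputs* if this is required only of the wires leaving input variables. There are no parallel wires, and thresholds are unrestricted. Two functions are *$\delta$-close* if they differ on at most a $\delta$ fraction of $\{-1,1\}^n$.

Throughout, $W\ge1$ is an integer, $0<\delta\le\delta_0$ for a small absolute constant $\delta_0$, and
$$\Lambda=\frac{\log n}{\log 2W}.$$
The constants $c$, $C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The quantity $\Lambda_0(\delta)$ depends only on $\delta$.

**Theorem 1.**

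*(a) If $\Lambda\ge\Lambda_0(\delta)$, every halfspace is $\delta$-close to a $W$-bounded circuit with $O(\Lambda/\delta)$ gates. It is also $\delta$-close to a $W$-bounded circuit of depth 2 with $O\big((1+\sqrt{\log(1/\delta)}/W)\,\Lambda/\delta\big)$ gates.*

*(b) If $n\ge(2W/\delta)^C$, there is an explicit halfspace for which every $\delta$-close $W$-bounded circuit, of any depth, has $\Omega(\Lambda/\delta)$ gates.*

For $W=1$ and fixed $\delta$, this says that any weighted vote can be imitated by an unweighted vote among $O(\log n)$ unweighted committees, and that this many can be necessary. The hard halfspace is $\operatorname{sgn}\big(\sum_m x_m/\sqrt m\big)$, with the sum taken over a union of well-separated intervals.

Large weights between gates let a circuit perform binary search. This improves the dependence on $\delta$ exponentially and leaves the dependence on $n$ unchanged.

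**Theorem 2.**

*(a) If $\Lambda\ge\Lambda_0(\delta)$, every halfspace is $\delta$-close to a circuit with $W$-bounded inputs and $O(\Lambda\log(1/\delta))$ gates.*

*(b) If $n\ge(2W/\delta)^C$, there is an explicit halfspace for which every $\delta$-close circuit with $W$-bounded inputs has $\Omega(\Lambda\log(1/\delta))$ gates.*

Real-valued nodes do improve the dependence on $n$. For constant $W$ the gain is of order $\log\log n$, and ReLU nodes already achieve it.

**Theorem 3.** *Let $\Lambda'=\log n/\log(2W\log n)$.*

*(a) If $\Lambda'\ge\Lambda_0(\delta)$, every halfspace is $\delta$-close to a net with $W$-bounded inputs, one hidden layer of $O(\Lambda')$ ReLU nodes, and a threshold gate on top.*

*(b) If $\Lambda'\ge C$, there is an explicit halfspace that is not $\delta_0$-close to any function of at most $c\Lambda'$ linear forms with coefficients in $\{-W,\dots,W\}$.*

It follows that the hypothesis in Theorem 1 of Deshpande & Karmalkar (2017) is sharp up to its constant, even for halfspaces and unbounded depth.

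**Corollary 1.** *Let $\epsilon\le1/\log_2^2(1/\delta)$. For every $W$ and all large $n$, some halfspace $f$ has $\mathrm{NS}_\epsilon(f)\le C\delta\sqrt\epsilon$, although every $\delta$-close circuit with $W$-bounded inputs has $\Omega(\Lambda)$ gates.*

### 2.1 OBSTACLES TO IMPROVEMENTS

The lower bounds need some condition relating $n$ to $W$, since one gate suffices when $W\ge\sqrt n\,(1/\delta)^{C\log^2(1/\delta)}$ by De et al. (2014). Our upper bounds treat the heaviest variables by brute force, and in Theorem 1 this makes $\Lambda_0(\delta)=2^{\mathrm{poly}(1/\delta)}$. At depth exactly 2, our bounds match when $W\ge\sqrt{\log(1/\delta)}$. For smaller $W$ they differ by a factor $O(\sqrt{\log(1/\delta)})$.

The proofs go as follows. For the upper bounds, we split the weights into digits and quantize one linear form per digit position. For the lower bounds, we measure what a circuit knows about its input by a determinant built from the margins of its gates. Small circuits give small determinants. A small determinant yields, at many scales, pairs of coordinates that the halfspace distinguishes and the gates hardly do. Swapping such pairs moves the input across the hyperplane without changing any gate.

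## 3 RELATED WORK

Exact representation of a halfspace by one gate can need weights $2^{\Omega(n\log n)}$, by Håstad (1994). Goldmann et al. (1992) and Goldmann & Karpinski (1998) obtain polynomial weights at depth 2, using polynomially many gates. Kilic et al. (2022) construct small-weight circuits for equality and comparison. Approximation by one gate was studied by Servedio (2007), Diakonikolas & Servedio (2009) and De et al. (2014). Servedio also showed that one gate can need weights $\Omega(\sqrt n)$. We know of no earlier determination of the trade-off between size and weights for approximating halfspaces.

Gate lower bounds at unbounded depth usually come from two-party communication complexity, as in Nisan (1993) and Roychowdhury et al. (1994); see Li et al. (2026) for a recent account. That method gives nothing growing with $n$ here. Under the uniform distribution, a halfspace is evaluated to error $\delta$ with $O(\log(1/\delta))$ bits, by sending a quantile of one partial sum.

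Several ingredients come from elsewhere. Our quantizer combines dithering with the companding of Bennett (1948). Our determinant is a regularized form of the one describing the ellipsoid of Dikin (1967), and we bound it by the Fourier method of Esseen (1966) and Halász (1977). Perturbing in two opposite directions, so that first-order terms cancel, is borrowed from proofs of the Mermin–Wagner theorem; see Pfister (1981) and Miłoś & Peled (2015). Theorem 3(a) adapts the coin-weighing construction of Lindström (1965). Moulton (2001) studies the related problem of writing a geometric progression as subset sums of a few numbers. The pigeonhole step in Theorem 3(b) is Siegel's lemma.

## 4 PRELIMINARIES

The input $x$ is uniform on $\{-1,1\}^n$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. A *threshold gate* outputs the sign of an affine function of the input variables and of earlier gates, with $\operatorname{sgn}0=1$. A *halfspace* is a function computed by one gate with real weights. The *noise sensitivity* $\mathrm{NS}_\epsilon(f)$ is the probability that $f(x)$ changes when each bit of $x$ is flipped independently with probability $\epsilon$.

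The first lemma is the critical-index dichotomy of Servedio (2007).

**Lemma 1.** *For every halfspace $f$ there is a set $H$ of at most $K=\mathrm{poly}(1/\delta)$ coordinates such that one of the following holds.*

*(i) $f$ is $\delta$-close to a halfspace on the coordinates in $H$.*

*(ii) $f(x)=\operatorname{sgn}(\psi(x_H)+w\cdot x)$, where $\psi$ is affine, $w$ vanishes on $H$, $\|w\|=1$ and $\|w\|_\infty\le\delta$.*

**Lemma 2.** *If $\|v\|\le1$, $\|w\|=1$ and $r\ge\|w\|_\infty$, then $\mathbb E\big[e^{v\cdot x}\,\mathbf 1_{|w\cdot x-\theta|\le r}\big]\le Cr$ for every $\theta$.*

*Proof.* We have $\mathbb E e^{v\cdot x}\le e^{1/2}$. Under the probability measure proportional to $e^{v\cdot x}$, the coordinates are independent with variance at least $1-\tanh^2 1$. Apply the Berry–Esseen theorem to this measure. □

We also use the inequality of Esseen (1966) in two dimensions.

**Lemma 3.** *For real random variables $X,Y$ and $t,u>0$,*
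$$\Pr(|X-\theta|\le t,\ |Y|\le u)\le Ctu\int_{-1/t}^{1/t}\int_{-1/u}^{1/u}\big|\mathbb E e^{\mathrm i(\xi X+\zeta Y)}\big|\,d\zeta\,d\xi .$$

Finally, since $0\le\cos y\le e^{-y^2/2}$ on $[-1,1]$,
$$|\mathbb E e^{\mathrm i v\cdot x}|\le e^{-\|v\|^2/2}\qquad\text{whenever }\|v\|_\infty\le1. \tag{1}$$

## 5 PROOF OF THEOREM 1

### 5.1 The upper bound

It suffices to achieve error $O(\delta)$. In case (i) of Lemma 1, use one hidden gate for each accepted assignment to $H$ and an OR gate on top. This has unit weights and at most $2^K+1\le\Lambda$ gates. So assume case (ii).

**Digits.** Delete the weights of absolute value below $\delta^2/\sqrt n$. Truncate every other weight to its $p=1+\lceil\log_{W+1}\delta^{-2}\rceil$ leading digits in base $W+1$. This moves $w$ by at most $2\delta^2$ in norm, and turns $w\cdot x$ into
$$\sum_{\ell=1}^{D}y_\ell,\qquad y_\ell=(W+1)^{-\ell}\,a_\ell\cdot x,\qquad a_\ell\in\{-W,\dots,W\}^n,$$
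where we may take $D=\lceil C\Lambda\rceil$. Let $\nu_\ell^2=\mathbb E y_\ell^2$, and ignore terms with $\nu_\ell=0$. All digits of a weight have the same sign, so $\sum\nu_\ell^2\le1$. The supports of $a_\ell$ and $a_{\ell'}$ are disjoint when $|\ell-\ell'|\ge p$.

Put $\eta=\delta/\sqrt D$ and $Y=5\sqrt{\log(1/\delta)}$. Clip $\psi$ to $[-1/\delta,1/\delta]$ and round it towards zero to a multiple of $\eta$. By Chebyshev's inequality and Lemma 2, this changes $f$ on an $O(\delta)$ fraction of inputs. Write $F=\psi(x_H)+w\cdot x$ with the new $\psi$.

**Quantization.** Fix an integer $U\ge1$. For each $\ell$, lay consecutive intervals from $0$ until $[0,Y\nu_\ell]$ is covered. The interval starting at $z$ has length $\eta$ times the largest power of two not exceeding $\min(U,1+z^2/\nu_\ell^2)$. Reflect these intervals about $0$.

Choose independent uniform $\omega_\ell\in(0,1)$. Put a threshold $\theta_J$ at relative position $\omega_\ell$ in each interval $J$, and set
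$$\hat y_\ell=\tfrac12\sum_J|J|\operatorname{sgn}(y_\ell-\theta_J).$$
The mean of $\hat y_\ell$ over $\omega_\ell$ is $\bar y_\ell$, the value $y_\ell$ clipped to the covered range. Also $|\hat y_\ell-\bar y_\ell|\le\eta(1+y_\ell^2/\nu_\ell^2)$. Our approximation is $\operatorname{sgn}(\psi+\sum\hat y_\ell)$.

**Error.** The variables $y_\ell-\bar y_\ell$ have mean zero. By the subgaussian tail of $y_\ell$, they have second moment $O(\delta^6\nu_\ell^2)$. They are independent within each residue class of $\ell$ modulo $p$, so their sum has second moment $O(p\delta^6)=O(\delta^4)$. Hence $|w\cdot x-\sum\bar y_\ell|\le\delta$ except with probability $O(\delta^2)$. Lemma 2 gives $\Pr(|F|\le2\delta)=O(\delta)$.

Outside these events, an error requires $|\sum(\hat y_\ell-\bar y_\ell)|\ge|F|/2$. Given $x$, this sum has mean zero and variance at most
$$V(x)=\eta^2\sum_\ell(1+y_\ell^2/\nu_\ell^2)^2 .$$
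Since $(1+z^2)^2\le C(e^z+e^{-z})$, Lemma 2 gives $\mathbb E[V\mathbf 1_{|F|\le r}]\le C\delta^2r$ for $r\ge\delta$. Apply Chebyshev's inequality on each range $2^j\delta<|F|\le2^{j+1}\delta$. The remaining error is at most
$$\sum_{j\ge1}\frac{C\delta^2\cdot2^{j+1}\delta}{(2^j\delta)^2}=O(\delta).$$
Fix values of the $\omega_\ell$ for which the total error is $O(\delta)$.

**Size.** For each integer $0\le j<Y$, at most $1+2\nu_\ell/(\eta\min(U,1+j^2))$ intervals start in $[j\nu_\ell,(j+1)\nu_\ell)$. Since $\sum\nu_\ell\le\sqrt D$, the total number of intervals is
$$O\big((1+Y/U)\,D/\delta\big).$$
Each gives one hidden gate, whose top weight in units of $\eta/2$ is a power of two not exceeding $U$.

For each assignment $\alpha$ to $H$, add $|\psi(\alpha)|/\eta$ copies of the gate testing $x_H=\alpha$, each with top weight $\operatorname{sgn}\psi(\alpha)$. These represent $\psi$ up to an additive constant. They number at most $2^K\sqrt D/\delta^2\le D$ when $\Lambda\ge\Lambda_0(\delta)$.

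Taking $U=W$ gives the depth-2 claim. For the other claim take $U=\lceil Y\rceil$. The top gate then compares a constant with a sum of $S=O(\Lambda/\delta)$ bits weighted by powers of two. A full adder replaces three bits of equal weight by two bits, so this comparison takes $O(S+\log U)=O(S)$ gates with weights $\pm1$. This proves (a).

### 5.2 The hard halfspace and noisy transcripts

We set up the lower bound with parameters $T$ and $\kappa$, so that it also serves for Theorem 2. Let $T\ge T_0$ be an integer, where $T_0$ is a large absolute constant, and let $0<\kappa\le1$. Let $s$ be the number of gates, and assume
$$W,\ T,\ s,\ 1/\kappa\ \le\ n^{1/200}. \tag{2}$$
In particular, $n$ is large. Put
$$R=(2WT)^2,\qquad N_j=\lceil\sqrt n\rceil R^{j-1},\qquad B_j=\{N_j+1,\dots,2N_j\}\qquad(1\le j\le L),$$
where $L$ is the largest index with $2N_L\le n$. Thus $L=\Theta(\log n/\log(2WT))$.

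Let $w_m=1/\sqrt m$ on the blocks $B_j$, and $w_m=0$ elsewhere. The hard halfspace is $h=\operatorname{sgn}F$, where now $F(x)=w\cdot x$. Note that $L/2\le\|w\|^2\le L$ and $\|w\|_\infty\le n^{-1/4}$. Define
$$\gamma=\kappa T^{-5},\qquad u=\gamma\sqrt L,\qquad \mathcal N=\{|F(x)|\le u\}.$$
Since $\gamma\ge n^{-0.03}$, the Berry–Esseen theorem gives
$$\Pr(\mathcal N)\ge\gamma/2,\qquad \Pr(|F|\le5u)\le6\gamma. \tag{3}$$

A vector of small integers can correlate with only a few blocks.

**Lemma 4.** *If $a\in\{-W,\dots,W\}^n$, then $\sum_jN_j^{-1/2}\sum_{m\in B_j}|a_m|\le5\|a\|$. In particular, $|a\cdot w|\le5\|a\|$.*

*Proof.* The $j$-th term is at most $W\sqrt{N_j}$. It is at most $\|a\|$ by Cauchy–Schwarz, and at most $\|a\|^2/\sqrt{N_j}$ by integrality. The terms with $\sqrt{N_j}\le\|a\|/W$ therefore sum to at most $2\|a\|$, and so do those with $\sqrt{N_j}\ge\|a\|$. At most one term remains. □

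Consider a circuit with $W$-bounded inputs. Let $a_i\in\{-W,\dots,W\}^n$ be the input weights of gate $i$. A *pattern* $\sigma\in\{-1,1\}^s$ of gate values determines the output and an effective threshold $\theta_i(\sigma)$ for each gate. We may take $\theta_i(\sigma)\in\mathbb Z+\frac12$ with $|\theta_i(\sigma)|\le nW+\frac12$. An input has pattern $\sigma$ exactly when all the *margins*
$$\mu_i(x)=\sigma_i\big(a_i\cdot x-\theta_i(\sigma)\big)$$
are positive. In that case they lie in $[\frac12,3nW]$.

Let $G_1,\dots,G_s$ be independent of each other and of $x$, with density $ge^{-g}$ on $(0,\infty)$. The *transcript* of $x$ is $\tau=(\sigma,r_1,\dots,r_s)$, where $\sigma$ is its pattern and $r_i=G_i\mu_i(x)$. Its conditional density is
$$q(\tau\mid x)=\prod_{i=1}^s\frac{r_i}{\mu_i(x)^2}\,e^{-r_i/\mu_i(x)}\,\mathbf 1_{\mu_i(x)>0}.$$
We write $\int d\tau$ for summation over $\sigma$ and integration over the $r_i$. Each factor above is at most $4r_ie^{-r_i/(3nW)}$, so
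$$\int\max_xq(\tau\mid x)\,d\tau\le(72n^2W^2)^s\le\exp(n^{1/100}). \tag{4}$$

Put
$$r_0=2sW,\qquad \rho_i=\frac{r_i+r_0}{\kappa},\qquad b_i=\frac{a_i}{\rho_i},\qquad k=1+\Big\lfloor\frac{\log T}{4\log(2W+1)}\Big\rfloor .$$
The following two events say that the transcript reveals little:
$$\log\det\Big(I+\sum_ib_ib_i^{\top}\Big)\le\tfrac18\,kL\log T, \tag{A}$$
$$\sum_i(1+G_i)^3\min(1,\|b_i\|^2)\le LT. \tag{B}$$

### 5.3 Pairs that the gates hardly distinguish

Call $m,m'\in B_j$ *similar* if $|a_{im}-a_{im'}|\le T\rho_i/\sqrt{N_j}$ for every $i$.

**Lemma 5.** *If (A) holds, then at least $L/2$ blocks $B_j$ contain a matching $M_j$ of at least $N_j/(10T)$ similar pairs $(m,m')$ with $m'-m\ge N_j/(4T)$.*

*Proof.* Call a block *good* if two independent uniform elements of it are similar with probability at least $1/T$. In a good block, the similar pairs at distance at least $N_j/(4T)$ form a graph with at least $N_j^2/(5T)$ edges. Any maximal matching in it has the required size. It remains to show that at most $L/2$ blocks are bad.

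Let $A$ be the matrix with rows $a_i$. For each $j$, form a random $s\times k$ matrix $C_j$ with independent columns. Each column is the difference of two independent uniform columns of $A$ from $B_j$.

Fix a bad block $j$, and put $\hat\rho_i=\max(\rho_i,\sqrt{N_j}/T)$. We claim that, with probability at least $1/2$, some set $S$ of $k$ rows gives a square submatrix $C_{j,S}$ with
$$\det(C_{j,S})^2\ge\prod_{i\in S}\frac{T\hat\rho_i^2}{N_j}. \tag{5}$$

If $k=1$, the sampled pair is not similar with probability at least $1/2$. Some entry of $C_j$ then exceeds $T\rho_i/\sqrt{N_j}$ in absolute value. Being a nonzero integer, it is at least $T\hat\rho_i/\sqrt{N_j}$ in absolute value, which gives (5).

If $k\ge2$, then $2W+1\le(2W+1)^{k-1}\le T^{1/4}$. Keep only the rows with $\rho_i<2W\sqrt{N_j}/T$. Two columns that agree on these rows are similar. Hence a random restricted column takes each value with probability less than $T^{-1/2}$.

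An affine subspace of dimension at most $k-1$ contains at most $(2W+1)^{k-1}\le T^{1/4}$ vectors with entries in $\{-W,\dots,W\}$. So the restricted $C_j$ has rank $k$ with probability at least $1-kT^{-1/4}\ge1/2$. It then has a nonzero integer minor of order $k$. Each kept row has $T\hat\rho_i^2\le N_j$, so (5) follows.

Now put
$$Q_j=\frac{N_j}{2k}C_jC_j^{\top},\qquad P_1=\operatorname{diag}(\rho_i^2),\qquad P_{j+1}=P_j+Q_j.$$
The matrix $\mathbb EQ_j$ is $N_j$ times the covariance of a random column from $B_j$. Hence $\sum_j\mathbb EQ_j\preceq AA^{\top}$. By monotonicity and concavity of $\log\det$,
$$\log\det\Big(I+\sum_ib_ib_i^{\top}\Big)=\log\frac{\det(P_1+AA^{\top})}{\det P_1}\ \ge\ \sum_j\mathbb E\log\frac{\det(P_j+Q_j)}{\det P_j}. \tag{6}$$

The eigenvalues of $P_j+Q_j$ relative to $P_j$ are all at least $1$. So every term in (6) is nonnegative, and by interlacing, passing to principal submatrices cannot increase the ratio. Moreover,
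$$(P_j)_{ii}\le\rho_i^2+2W^2\sum_{j'<j}N_{j'}\le\rho_i^2+N_j/T^2\le2\hat\rho_i^2 .$$
When (5) holds, pass to the rows and columns in $S$ and use Hadamard's inequality in the denominator:
$$\frac{\det(P_j+Q_j)}{\det P_j}\ge\frac{(N_j/2k)^k\det(C_{j,S})^2}{\prod_{i\in S}2\hat\rho_i^2}\ge\Big(\frac T{4k}\Big)^k\ge T^{k/2}.$$
Each bad block thus contributes at least $\frac14k\log T$ to (6). By (A), there are at most $L/2$ of them. □

### 5.4 From pairs to errors

**Lemma 6.** *If (A) and (B) both hold with probability at least $1/2$ given $\mathcal N$, then the circuit differs from $h$ with probability at least $c_0\gamma$, for an absolute constant $c_0>0$.*

*Proof.* **Two perturbations.** Whether (A) holds depends only on $\tau$. For each such $\tau$, choose the matchings of Lemma 5 by a fixed rule, with $M_j$ empty for the other blocks. For a pair $e=(m,m')\in M_j$ and a vector $a$, write
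$$a_e=a_m-a_{m'},\qquad z_e(x)=\frac{x_m-x_{m'}}2,\qquad p_e=\frac{\lambda\kappa}{T^2\sqrt{LN_j}},\qquad \Delta(a)=\frac12\sum_ep_ea_e .$$
The separation of $m$ and $m'$ gives $w_e\ge1/(23T\sqrt{N_j})$. For $\lambda=1$ we therefore have $\Delta(w)\ge\kappa\sqrt L/(920T^4)\ge3u$. Choose $\lambda\in(0,1]$ so that $\Delta(w)=3u$.

Obtain $x^+$ from $x$ by swapping the two bits of each pair with $z_e=-1$, independently with probability $p_e$. Obtain $x^-$ in the same way from the pairs with $z_e=1$. If $\tau$ violates (A), there are no pairs and no swaps.

Let $\mathbb E_\tau$ denote expectation over a *uniform* $x$ and the swaps prescribed by a fixed $\tau$. Under $\mathbb E_\tau$, the point $x^\pm$ has density
$$g^\pm(y)=\prod_e\big(1\pm p_ez_e(y)\big)$$
with respect to the uniform distribution, and $\mathbb E_\tau[a\cdot(x^\pm-x)]=\pm\Delta(a)$. In the actual experiment, where $\tau$ is the transcript of $x$, an event $\mathcal E$ has probability $\int\mathbb E_\tau[q(\tau\mid x)\mathbf 1_{\mathcal E}]\,d\tau$.

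**Fluctuations.** Define $v$ by $v\cdot y=\sum_ep_ez_e(y)$, and let $a$ be one of $a_1,\dots,a_s,w,v$. Under $\mathbb E_\tau$, the contribution of $B_j$ to $a\cdot(x^\pm-x)$ is a sum of at most $N_j$ independent terms. Each is nonzero with probability at most $N_j^{-1/2}$. By Bernstein's inequality, the contribution is within
$$N_j^{1/3}\max_{e\in M_j}|a_e| \tag{7}$$
of its mean, except with probability $2\exp(-cn^{1/12})$. By (4) and a union bound, these estimates all hold in the actual experiment as well, except with probability $o(\gamma)$.

Let $\mathcal G$ be the event that $\mathcal N$, (A), (B) and all these estimates hold, and that every $G_i\le n^{1/200}$. By (3), $\Pr(\mathcal G)\ge\gamma/5$.

On $\mathcal G$, the total deviations for $w$ and $v$ are $O(n^{-1/12})$. Also $2\Delta(v)=\sum p_e^2\le T^{-4}$. Hence
$$u\le\pm F(x^\pm)\le5u,\qquad g^+(x^+)\,g^-(x^-)\le e^{v\cdot(x^+-x^-)}\le2. \tag{8}$$

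**The margins barely move.** We continue on $\mathcal G$ and fix a gate $i$. If $\sqrt{N_j}>T\rho_i$, similarity and integrality give $(a_i)_e=0$ for all $e\in M_j$. If this is true of every block, the margin does not move at all.

Otherwise let $j^*$ be the last index with $\sqrt{N_{j^*}}\le T\rho_i$. Then $\rho_i\ge n^{1/4}/T$, so (2) gives $r_i\ge r_0$ and $\rho_i\le2r_i/\kappa$. In the sum
$$\sum_jN_j^{-1/2}\sum_{e\in M_j}|(a_i)_e|,$$
block $j^*$ contributes at most $T\rho_i/2$, by similarity. The earlier blocks contribute at most $W\sum_{j<j^*}\sqrt{N_j}\le\rho_i$. By Lemma 4, the sum is also at most $5\|a_i\|$. It is therefore at most $T\rho_i\min(1,\|b_i\|)$, and
$$|\Delta(a_i)|\le\frac{r_i\min(1,\|b_i\|)}{T\sqrt L}.$$
The deviations (7) for $a_i$ add up to at most
$$2W\sum_{j\le j^*}N_j^{1/3}\le4WT\rho_i\,n^{-1/12}\le n^{-1/20}\mu_i(x).$$

For every gate we may thus write $\mu_i(x^\pm)=(1+t_i^\pm)\mu_i(x)$ with $t_i^\pm=\pm\beta_i+\varphi_i^\pm$, where
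$$|\beta_i|\le\frac{G_i\min(1,\|b_i\|)}{T\sqrt L},\qquad|\varphi_i^\pm|\le n^{-1/20}.$$
By (B), $\sum_i(1+G_i)\beta_i^2\le1/T$. In particular $|t_i^\pm|\le1/2$, so $x^+$ and $x^-$ have the same pattern as $x$.

Multiplying $\mu_i$ by $1+t$, with $|t|\le1/2$, changes $\log q$ by
$$-2\log(1+t)+\frac{G_it}{1+t}\ \ge\ (G_i-2)t-2G_it^2 .$$
Sum this over $i$ and both signs. The terms linear in $\beta_i$ cancel, and the rest is at least $-8/T-o(1)\ge-1$. With (8), we obtain on $\mathcal G$
$$q(\tau\mid x)^2\le6\cdot\frac{q(\tau\mid x^+)}{g^+(x^+)}\cdot\frac{q(\tau\mid x^-)}{g^-(x^-)}. \tag{9}$$

**Counting errors.** Let $\varsigma=\varsigma(\tau)\in\{+,-\}$ be the output of the circuit. On $\mathcal G$, (8) gives $|F(x^{\varsigma})|\le5u$ and $h(x^{-\varsigma})\ne\varsigma$. By (9) and Cauchy–Schwarz,
$$\Pr(\mathcal G)^2\le6\int\mathbb E_\tau\Big[\frac{q(\tau\mid x^{\varsigma})}{g^{\varsigma}(x^{\varsigma})}\mathbf 1_{|F(x^{\varsigma})|\le5u}\Big]d\tau\cdot\int\mathbb E_\tau\Big[\frac{q(\tau\mid x^{-\varsigma})}{g^{-\varsigma}(x^{-\varsigma})}\mathbf 1_{h(x^{-\varsigma})\ne\varsigma}\Big]d\tau .$$
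Division by the densities restores the uniform distribution. So the first integral is $\Pr(|F|\le5u)\le6\gamma$, and the second is the error probability of the circuit. The error is therefore at least $\gamma/900$. □

### 5.5 The lower bound

Take $T=T_0$ and $\kappa=2\delta T_0^5/c_0$. Then $\kappa\le1$ for small $\delta_0$, and $c_0\gamma=2\delta$. Suppose that a $W$-bounded circuit has $s\le cL/\kappa$ gates. The hypothesis on $n$ gives (2) and $L\ge400$.

Since all weights are at most $W$, each $\theta_i(\sigma)$ varies by at most $r_0$ as $\sigma$ varies. Fix one of its values $\theta_i$. Then
$$r_i+r_0\ge\min(1,G_i)\cdot\max(r_0,|a_i\cdot x-\theta_i|).$$
Suppose $a_i\ne0$, since otherwise $b_i=0$. By Lemma 4, the Gram determinant of $a_i$ and $w$ is at least $\|a_i\|^2(L/2-25)\ge\|a_i\|^2L/4$. For $t\ge r_0$, Lemma 3 and (1) give
$$\Pr\big(|a_i\cdot x-\theta_i|\le t,\ \mathcal N\big)\le\frac{Ctu}{\|a_i\|\sqrt L}=\frac{Ct\gamma}{\|a_i\|}.$$
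Together with (3), this yields, for every $y>0$,
$$\Pr\big(\|b_i\|\ge y\mid\mathcal N,G_i\big)\le\frac{C\kappa}{y\min(1,G_i)}.$$

Integrate over $y$ and $G_i$, noting that $\mathbb E[1/G_i]=1$. Given $\mathcal N$, both $\log(1+\|b_i\|^2)$ and $(1+G_i)^3\min(1,\|b_i\|^2)$ have expectation $O(\kappa)$. By Hadamard's inequality, the left side of (A) is at most $\sum_i\log(1+\|b_i\|^2)$.

The left sides of (A) and (B) thus have conditional expectation $O(s\kappa)=O(cL)$. For small $c$, Markov's inequality verifies the hypothesis of Lemma 6, and the error is at least $2\delta$. So a $\delta$-close circuit has more than $cL/\kappa=\Omega(\Lambda/\delta)$ gates. □

**Remark.** The proof allows the output to be any function of the pattern. So $\Omega(\Lambda/\delta)$ also bounds the width of a $W$-bounded first layer in any layered threshold net, whatever the later layers compute.

## 6 PROOF OF THEOREM 2

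For (a), copy the variables of $H$ with $K$ gates, and let the top gate apply their real weights. This settles case (i) of Lemma 1. In case (ii), it lets us keep the original $\psi$.

Quantize $y_\ell$ as in Section 5.1, now with $2^{d_\ell}-1$ intervals of length $\eta$. Place them symmetrically about zero, with $d_\ell$ minimal such that they cover $[-Y\nu_\ell,Y\nu_\ell]$. The error analysis is unchanged.

The thresholds form an arithmetic progression, so binary search locates $y_\ell$ with $d_\ell$ gates. Each gate compares $a_\ell\cdot x$ with an affine function of the earlier outputs, and $\hat y_\ell$ is an affine function of all $d_\ell$ outputs. By concavity and $\sum\nu_\ell\le\sqrt D$,
$$\sum_\ell d_\ell\le C\sum_\ell\log(2+Y\nu_\ell/\eta)\le CD\log(2+Y/\delta)=O(\Lambda\log(1/\delta)).$$

For (b), the thresholds may depend strongly on the pattern. We replace Section 5.5 by a moment bound.

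**Lemma 7.** *For $\kappa=1$, every circuit with $s$ gates and $W$-bounded inputs satisfies $\mathbb E\det(I+\sum_ib_ib_i^{\top})^{1/4}\le C^s$.*

*Proof.* Let $\Gamma_S$ be the Gram determinant of $(a_i)_{i\in S}$, with $\Gamma_\emptyset=1$. Expansion in principal minors gives
$$\det\Big(I+\sum_ib_ib_i^{\top}\Big)^{1/4}=\Big(\sum_{S\subseteq[s]}\Gamma_S\prod_{i\in S}\rho_i^{-2}\Big)^{1/4}\le\sum_{S\subseteq[s]}\Gamma_S^{1/4}\prod_{i\in S}\rho_i^{-1/2}.$$
We have $\rho_i\ge\min(1,G_i)(\mu_i+r_0)$ and $\mathbb E\min(1,G_i)^{-1/2}\le2$. There are $2^s$ patterns and $2^s$ sets $S$. So it suffices to prove, for fixed $\theta_i$ and $\Gamma_S>0$, that
$$\mathbb E\prod_{i\in S}\big(|a_i\cdot x-\theta_i|+r_0\big)^{-1/2}\le C^{|S|}\,\Gamma_S^{-1/4}. \tag{10}$$

The Fresnel integral $\int_0^zy^{-1/2}\cos y\,dy$ is positive for $z>0$, is asymptotic to $2\sqrt z$ at zero, and has a positive limit at infinity. It is thus at least $c\min(1,\sqrt z)$, and so
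$$(|t|+r_0)^{-1/2}\le C\int_{-1/r_0}^{1/r_0}|\xi|^{-1/2}e^{\mathrm i\xi t}\,d\xi .$$
If all $|\xi_i|\le1/r_0$, then $\|\sum\xi_ia_i\|_\infty\le1$. By (1), the left side of (10) is at most
$$C^{|S|}\int_{\mathbb R^S}\exp\Big(-\tfrac12\Big\|\sum_{i\in S}\xi_ia_i\Big\|^2\Big)\prod_{i\in S}|\xi_i|^{-1/2}\,d\xi .$$

Apply Gram–Schmidt to the $a_i$, obtaining lengths $l_i$ with $\prod l_i^2=\Gamma_S$. In the resulting orthonormal basis, coordinate $i$ of $\sum\xi_ia_i$ is $l_i\xi_i$ plus a linear function of the later variables. Integrate the variables in order, using
$$\int|\xi|^{-1/2}e^{-(l\xi+z)^2/2}\,d\xi\le Cl^{-1/2}\qquad\text{for all }z.$$
This proves (10). □

Take $\kappa=1$ and $T=\lfloor(c_0/2\delta)^{1/5}\rfloor$. Then $T\ge T_0$ for small $\delta_0$, and $c_0\gamma\ge2\delta$. Suppose $s\le ckL\log T$. Again the hypothesis on $n$ gives (2) and $L\ge400$.

By Lemma 7 and Markov's inequality, for small $c$, (A) fails with probability at most
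$$C^sT^{-kL/32}\le T^{-kL/64}\le T^{-6}\le\gamma/8 .$$
Given $\mathcal N$, it therefore fails with probability at most $1/4$. Since $\mathbb E(1+G_i)^3=49$, (B) fails with conditional probability at most $49s/(LT)\le1/4$. By Lemma 6, the error is at least $2\delta$.

Finally, $k=\Omega(\log(2WT)/\log2W)$, so $kL\log T=\Omega(\Lambda\log(1/\delta))$. This proves (b). □

*Proof of Corollary 1.* Put $t=\lfloor\log_2(\delta_0/\delta)\rfloor$. Let $h$ be the halfspace of Theorem 2(b) for error $\delta_0$, on $n-t$ variables. Let $f$ equal $h$ when the other $t$ variables are all $1$, and $-1$ otherwise. Then $f$ is a halfspace, and the bound of Peres gives
$$\mathrm{NS}_\epsilon(f)\le2^{-t}(2\sqrt\epsilon+2t\epsilon)\le(8/\delta_0)\,\delta\sqrt\epsilon .$$
A circuit that is $\delta$-close to $f$ restricts to one that is $\delta_0$-close to $h$. □

## 7 PROOF OF THEOREM 3

### 7.1 The upper bound

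A ReLU node with a large bias is affine on the hypercube, and the variables in $H$ need only $K$ such nodes. By Lemmas 1 and 2 and Chebyshev's inequality, it suffices to find $O(\Lambda')$ vectors in $\{-W,\dots,W\}^n$ whose span comes within $O(\delta^2)$ of a given unit vector $w$. If $W\ge\log n$, the digits of Section 5.1 do this. Otherwise we construct $O(\log n/\log\log n)$ vectors with entries in $\{-1,0,1\}$.

Let $d$ be the least positive multiple of $4$ such that $M=2^{d/4}$ satisfies $M^{2^{d-1}}\ge\sqrt n/\delta^2$. When $\Lambda'\ge\Lambda_0(\delta)$, we have $2^d=O(\log n/\log\log n)$ and $M\ge\delta^{-2}$.

List the subsets of $[d]$ of size at least $d/2$ as $S_0,S_1,\dots$, in order of nondecreasing size. There are at least $2^{d-1}$ of them. Define a linear functional $\alpha$ on real functions of $z\in\{0,1\}^d$ by giving the monomial $\prod_{t\in S_i}z_t$ the value $M^i$, and all other multilinear monomials the value $0$.

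The indicator of an assignment to the variables in $S_i$ is plus or minus this monomial, plus a combination of its proper divisors with coefficients in $\{-1,0,1\}$. Its value under $\alpha$ is therefore $\pm M^i(1+O(1/M))$. There are at least $M^2$ such indicators, with disjoint supports. So for each $1\le j\le M^2$, a signed sum of $j$ of them is a $\{-1,0,1\}$-valued function with value $jM^i(1+O(1/M))$.

Taking $M\le j\le M^2$, we match every number in $[M,M^{2^{d-1}+1}]$ to relative error $O(1/M)$. Rescale $\alpha$ so that this range contains $[\delta^2/\sqrt n,1]$.

For each $m$ with $|w_m|\ge\delta^2/\sqrt n$, choose a $\{-1,0,1\}$-valued function $\chi_m$ with $\alpha(\chi_m)=w_m(1+O(\delta^2))$. For the other $m$, put $\chi_m=0$. The $2^d$ vectors $a_z=(\chi_m(z))_{m\le n}$ then satisfy
$$\Big\|w-\sum_z\alpha(\mathbf 1_{\{z\}})\,a_z\Big\|=O(\delta^2).$$
This proves (a).

### 7.2 The lower bound

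Define blocks as in Section 5.2, but with $R=\lceil24W\log n\rceil^2$, so that $L=\Theta(\Lambda')$. Put $w_m=N_j^{-1/2}$ on $B_j$ and $w_m=0$ elsewhere. The hard halfspace is $\operatorname{sgn}F$, where $F=w\cdot x$.

Let $A$ be an $s\times n$ matrix with entries in $\{-W,\dots,W\}$, where $1\le s\le c\Lambda'$. For small $c$,
$$s\le\min(L/4,\log n),\qquad(2W+1)^s\le n^{0.01},\qquad(sW)^s\le n^{0.01}.$$
Split each block into *cells* on which the column of $A$ is constant. There are at most $n^{0.02}$ cells. Call a cell *large* if it has at least $n^{0.4}$ coordinates. Large cells cover at least half of each block.

Working on the coordinates in large cells, let $v=w-A^{\top}\alpha$ be the orthogonal projection of $w$ onto $\ker A$. It is constant on cells. We claim that $\|v\|^2\ge L/16$.

Otherwise at least $L/2$ blocks carry less than $1/8$ of squared norm each. Each of these blocks has a coordinate with $|v_m|<1/(2\sqrt{N_j})$. Its column $A^{(j)}$ satisfies
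$$\frac1{2\sqrt{N_j}}<\alpha\cdot A^{(j)}<\frac3{2\sqrt{N_j}} .$$
Take $2s$ of these columns, and let $U=4sW$. Their $(U+1)^{2s}$ combinations with coefficients in $\{0,\dots,U\}$ take at most $(U^2+1)^s$ values. So the columns satisfy a nontrivial integer relation with coefficients of absolute value at most $U$.

Take the inner product of this relation with $\alpha$. The first nonzero term, say from block $j$, exceeds $1/(2\sqrt{N_j})$ in absolute value. The later terms total at most $3U/\sqrt{RN_j}\le1/(2\sqrt{N_j})$. This contradiction proves the claim.

Let the large cell $t$ have size $n_t$, column $A_t$ and entries $v_t,w_t$. The numbers $e_t^*=n_tv_t/\|v\|$ satisfy
$$\sum_te_t^*A_t=0,\qquad\sum_t(e_t^*)^2/n_t=1,\qquad\sum_te_t^*w_t=\|v\|\ge\sqrt L/4 .$$
By Cramer's rule, the solutions of the first equation have a basis of integer vectors with entries at most $(sW)^s$ in absolute value. Rounding the coefficients of $e^*$ in this basis gives an integer solution $e$ with $|e_t-e_t^*|\le n^{0.03}$. Hence $\sum e_t^2/n_t\le2$ and $\sum e_tw_t\ge\sqrt L/5$.

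Let $y$ record the number $y_t$ of ones in each large cell, together with all the other input bits, and let $P$ be its distribution. Both $Ax$ and $F$ are functions of $y$. Shifting the counts by $\pm e$ preserves $Ax$ and moves $F$ by at least $2\sqrt L/5$, in opposite directions.

Let $\mathcal Y$ be the set where $|F|\le\sqrt L/5$ and every $y_t\in[n_t/4,3n_t/4]$. By the Berry–Esseen and Hoeffding inequalities, $P(\mathcal Y)\ge c$. For $y\in\mathcal Y$, any function of $Ax$ errs on at least one of $y+e$ and $y-e$.

The second differences of $j\mapsto\log\binom{n_t}{j}$ are $O(1/n_t)$ on $[n_t/8,7n_t/8]$. So on $\mathcal Y$,
$$P(y+e)P(y-e)\ge\exp\Big(-C\sum_te_t^2/n_t\Big)P(y)^2\ge cP(y)^2 .$$
Split $\mathcal Y$ according to which shift is an error, and apply Cauchy–Schwarz to each part:
$$c\le\sum_{y\in\mathcal Y}\sqrt{P(y+e)P(y-e)}\le2\sqrt{\Pr(\text{error})}.$$
The error is thus at least an absolute constant, which proves (b). □

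## 8 CONCLUSION AND FUTURE WORK

Halfspaces are robust, but they do not all have nets whose size and integer weights are independent of $n$. For large $n$, we found the cost of bounded weights up to absolute constants in three models.

Two questions remain within these models. One is whether depth 2 with unit weights needs the extra factor $\sqrt{\log(1/\delta)}$. The other is whether the upper bounds hold throughout the range $n\ge(2W/\delta)^C$ of the lower bounds. It would also be interesting to know whether a net of many real-weight gates can share the cost of $\log n$ among its gates.
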